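# On Convexlike Network Problems, Farkas-Type Theorems and a Dichotomy for Lagrangian Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine which local cost functions make large discrete optimization problems convexlike up to a lower-order error. The $n$ variables take finitely many values and lie on the edges of an arbitrary graph, the nodes carry real-valued costs from a fixed finite family, and there are $m$ separable constraints with bounded terms. If every cost in the family is Δ-convex (for binary variables, a valuated Δ-matroid), then the problem is convexlike up to an additive error $O(\log n)$ for fixed $m$. For arbitrary $m$ the error is $O(n^{2/3}\log^{1/3}(2m))$, and this order is attained for $n^2\le m\le 2^n$. For fixed $m$, bounded edge costs and a Slater margin proportional to $n$, the duality gap is therefore $O(\log n)$. If one cost in the family is not Δ-convex, then a single constraint can cause a gap proportional to $n$ under the same conditions.

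**Keywords:** convexlike functions, Farkas-type theorems, Lagrangian duality, valuated Δ-matroids.

## 1. Introduction

In this paper we take up the problem with which Frenk and Kassay (Ref. 1) conclude their study of generalized convexity, namely to identify classes of nonconvex optimization problems that possess the convexlike properties behind Lagrangian duality. We consider discrete problems assembled from local costs and coupled by separable constraints. Such problems are exactly convexlike only in degenerate cases, so we ask when the error is small compared with the number of variables. For finite families of real-valued costs on finite sets, placed on arbitrary graphs, we answer this question completely.

In Section 2 we introduce Δ-convex functions and show that in any network of such functions an improvement can be realized, at half its rate, by a short step. In Section 3 we derive the bounds on the convexlikeness error and a Farkas-type theorem. In Section 4 we estimate the duality gap and prove the converse. Together these results give a dichotomy (Theorem 4.2): with a fixed number of constraints, the worst error of a family is either at most logarithmic or linear, and a finite test on the individual costs decides which. Section 5 lists what remains open.

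## 2. On Δ-convex functions and their networks.

All domains in this paper are finite products of nonempty finite sets, and $d(x,y)$ is the number of coordinates in which $x$ and $y$ differ. A function is *separable* if it is a sum of functions of one coordinate each. On a cube $\{0,1\}^k$ this means affine.

**Definition 2.1.** A real-valued function $h$ is called *Δ-convex* if $d(a,b)\le2$ whenever $\ell$ is separable and $h+\ell$ has exactly two minimizers $a$ and $b$.

On a cube these are the finite-valued *valuated Δ-matroids* of Cheung, Chin, Liu and Vinzant (Ref. 2), who show that only the faces of dimension at most four need to be tested.

**Example 2.1.** (Some Δ-convex functions.)

Every function of two variables is Δ-convex. So is the Hamming distance to any Δ-matroid (Ref. 2, Proposition 4.1 and Theorem 4.3). In particular the nullity $|S|-\operatorname{rank}(S)$ of a matroid is Δ-convex, being the distance to the independent sets.

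We will need the function $\chi$ on $\{0,1\}^3$ which is $1$ at points of odd sum and $0$ elsewhere. An antipodal pair has the same barycentre as the four even points, but a larger mean value of $\chi$. Hence the two points of such a pair cannot both minimize $\chi+\ell$, and $\chi$ is Δ-convex. In contrast, the function that is $0$ at $000$ and $111$ and $1$ elsewhere is not Δ-convex.

The class is closed under adding separable functions and under multiplication by nonnegative numbers. It is closed under restriction to subproducts, since a restriction can be imposed by a large separable penalty. It is also closed under sums in disjoint sets of variables, since the minimizers of such a sum form a product.

Two minimizers of a function $g$ on a cube will be called *adjacent* if they span an edge of the convex hull of all minimizers. They are then the only minimizers of $g+\xi$ for a suitable small linear $\xi$. Because the graph of a polytope is connected, any two minimizers are joined by a chain of adjacent ones.

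**Definition 2.2.** Consider a graph with $n\ge 1$ edges, loops and parallel edges being allowed. Give each edge $e$ a variable $x_e\in X_e$ and put $D=\prod_eX_e$. Give each node $v$ a real-valued cost $h_v$ with one argument for each edge end at $v$. A *network function* is a function

$$F(x)=\sum_v h_v(x)+\ell(x),\qquad x\in D,$$

with $\ell(x)=\sum_e\ell_e(x_e)$. The $\ell_e$ are called edge costs. We call $F$ a *Δ-network function* if every $h_v$ is Δ-convex and changes by at most $1$ when one argument is changed.

No bound is placed on the edge costs or the degrees. A variable occurring in three or more costs can be modelled by copies tied together by a penalty, but that penalty is of the kind excluded in Example 2.1. Feder (Ref. 3) discovered the corresponding role of Δ-matroids for constraint satisfaction with two occurrences per variable.

The first lemma is a valuated form of the composition of Δ-matroids (Ref. 4).

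**Lemma 2.1.** If $h$ is Δ-convex on $\{0,1\}^{k+2}$, then $h'(z)=\min\{h(z,0,0),h(z,1,1)\}$ is Δ-convex on $\{0,1\}^k$.

**Proof.** Let $a,b$ be the only two minimizers of $h'+\ell$, and put $H_{st}(z)=h(z,s,t)+\ell(z)$. If both attain the minimum through the same $H_{ss}$, they are its only minimizers and $d(a,b)\le2$.

Otherwise we may suppose that $a$ is the unique minimizer of $H_{00}$ and $b$ that of $H_{11}$. After a small change of $\ell$ this remains true, and $H_{10}$ has a unique minimizer $c$. On the face $t=0$, adding a suitable multiple of $s$ makes $(a,0,0)$ and $(c,1,0)$ the only minimizers. Hence $d(a,c)\le1$. The face $s=1$ gives $d(c,b)\le1$ in the same way. □

Consider now a Δ-network function of $N$ binary variables. Give the two ends of each edge separate copies of its variable, and divide each edge cost equally between the copies. This produces a Δ-convex function $h$ on $Z=\{0,1\}^{2N}$, which equals $F$ when the copies agree. Let $\nu(z)$ be the number of edges whose copies disagree, and put

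$$s(z)=\frac1{2N}\sum_i z_i,\qquad g_\theta=h+\theta\nu\quad(\theta\ge0).$$

For large $\theta$ the function $g_\theta$ describes the network, whereas $g_0$ describes its nodes taken apart. The next two lemmas control the passage between them.

**Lemma 2.2.** If $\xi$ is affine and $z,z'$ are adjacent minimizers of $g_\theta+\xi$, then $|\nu(z)-\nu(z')|\le2$.

**Proof.** After changing $\xi$, we may assume that there are no other minimizers. Take $\Lambda>\theta$ and new binary variables $a_e,b_e,c_e$. The function

$$h+\xi+\sum_e\big(\Lambda\chi(a_e,b_e,c_e)+\theta c_e\big)$$

is Δ-convex. Use Lemma 2.1 repeatedly to identify $a_e$ and $b_e$ with the two copies of $x_e$ and to minimize over them. This leaves a Δ-convex function of $c$.

Since $\Lambda>\theta$, an optimal $c_e$ equals $1$ exactly when the two copies disagree. Thus the minimizers of this function are the disagreement patterns of $z$ and $z'$. These patterns differ in at most two places. □

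For an open interval $J=(\sigma_0,\sigma_1)\subset(0,1)$ put $Z_0=\{s\le\sigma_0\}$ and $Z_1=\{s\ge\sigma_1\}$. For affine $\xi$ the difference

$$\min_{Z_0}(g_\theta+\xi-\lambda s)-\min_{Z_1}(g_\theta+\xi-\lambda s)$$

is continuous in $(\theta,\lambda)$ and increases in $\lambda$ at rate at least $|J|$. It therefore has a unique zero $\lambda(\theta)$, which is continuous in $\theta$. We call it the *balancing slope* for $\xi$ and $J$.

**Lemma 2.3.** Suppose that for every $\theta\in[\theta',\theta'']$ no minimizer of $g_\theta+\xi-\lambda(\theta)s$ over $Z$ has $s\in J$. Then

$$|\lambda(\theta'')-\lambda(\theta')|\le 2(\theta''-\theta')/|J|.$$

**Proof.** For each such $\theta$ the minimizers lie in $Z_0\cup Z_1$ and meet both sets. Hence there are adjacent minimizers $z\in Z_0$ and $z'\in Z_1$, and

$$\lambda(\theta)=\frac{(h+\xi)(z')-(h+\xi)(z)+\theta\,(\nu(z')-\nu(z))}{s(z')-s(z)}.$$

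By Lemma 2.2, the graph of the continuous function $\lambda$ lies in finitely many lines with slopes of absolute value at most $2/|J|$. The bound follows. □

The following theorem is the main step of the paper. It says that two points of a Δ-network cannot be separated by a high concave barrier, however large the network is.

**Theorem 2.1.** Let $B=6000$ and $N\ge2$. There is no Δ-network function $F$ on $\{0,1\}^N$ with $F(\mathbf 0)=F(\mathbf 1)=0$ and

$$F(x)\ge B\,s(1-s)\quad\text{for all }x,\qquad\text{where } s=\tfrac1N\textstyle\sum_e x_e. \tag{1}$$

**Proof.** Suppose that $F$ exists. We show that the barrier would survive the passage from $g_2$ to $g_0$, which is impossible.

*Step 1: the barrier for $g_2$.* If $u$ is a unit vector, then

$$B/N\le F(u)+F(\mathbf 1-u)=[F(u)-F(\mathbf 0)]-[F(\mathbf 1)-F(\mathbf 1-u)]\le4,$$

because the edge costs cancel. Thus $B\le4N$.

Given $z\in Z$, replace each disagreeing pair independently by $00$ or $11$ with equal probabilities. This changes the sum of the node costs by at most $\nu(z)$ and preserves the means of the edge costs and of $s$. The variance of $s$ is $\nu(z)/(4N^2)$. By (1),

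$$h(z)\ge Bs(z)(1-s(z))-\frac{B\nu(z)}{4N^2}-\nu(z).$$

Consequently

$$g_2\ge Bs(1-s)\ \text{ on }Z,\qquad g_2(\mathbf 0)=g_2(\mathbf 1)=0. \tag{2}$$

*Step 2: the first contact with a lower barrier.* Let $\lambda(\theta)$ be the balancing slope for $\xi=0$ and the interval $(1/4,3/4)$. Let $e_\theta$ be $g_\theta-\lambda(\theta)s$ minus its common minimum on the two sides of this interval. By (2), $e_2=g_2$. Put

$$\beta(s)=\tfrac B2\,s(1-s)-25,$$

and let $\theta_1$ be the infimum of all $\theta\in[0,2]$ such that $e_t>\beta(s)$ on $Z$ for every $t\in[\theta,2]$.

For $\theta\in[\theta_1,2]$ we have $e_\theta\ge\beta(s)$. Since $\beta>0$ on $[1/4,3/4]$, it follows that $e_\theta\ge0$. Moreover, every zero of $e_\theta$ satisfies

$$s\le100/B\quad\text{or}\quad s\ge1-100/B, \tag{3}$$

and zeros of both kinds occur. By Lemma 2.3, $\lambda$ varies by at most $8$ on $[\theta_1,2]$.

The function $e_0$ is Δ-convex, so the values of $s$ at adjacent minimizers of $e_0$ differ by at most $1/N\le1/2$. In view of (3), this forces $\theta_1>0$. By continuity there is a point $z$ with

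$$e_{\theta_1}(z)=\beta(\sigma),\qquad\sigma=s(z).$$

Complementing all coordinates if necessary, we assume $\sigma\le1/2$. Since $\beta(\sigma)\ge0$,

$$B\sigma/2\ge25. \tag{4}$$

*Step 3: a second balancing slope.* Introduce the affine function

$$\xi(w)=\frac{B}{2N}\,\#\{i:\ z_i=1,\ w_i=0\}.$$

It satisfies $\xi(z)=0$ and $B(\sigma-s)^+\le\xi\le B(1-s)$. Let $\tilde\lambda(\theta)$ be the balancing slope for $\xi$ and $J=(5/8,7/8)$, and put

$$\mu(\theta)=\lambda(\theta)-\tilde\lambda(\theta),\qquad \varphi_{\theta,\mu}=e_\theta+\xi-\mu(1-s).$$

The minimum of $\varphi_{\theta,\mu}$ on $\{s\le5/8\}$ minus its minimum on $\{s\ge7/8\}$ is strictly decreasing in $\mu$ and vanishes at $\mu(\theta)$.

For $\theta=\theta_1$ and $\mu=B\sigma/2$ we have $\varphi(z)=-25$, whereas on $\{s\ge7/8\}$

$$\varphi\ge\tfrac B2(s-\sigma)(1-s)-25\ge-25.$$

Hence $\mu(\theta_1)\le B\sigma/2$. For $\theta=2$ and $\mu=B\sigma$, relation (2) gives

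$$\varphi\ge B(s-\sigma)(1-s)+B(\sigma-s)^+\ge0=\varphi(\mathbf 1).$$

Hence $\mu(2)\ge B\sigma$. By (4) there is a least $\theta_2\in[\theta_1,2]$ with $\mu(\theta_2)=B\sigma/2+25$, and so

$$\mu(\theta_2)-\mu(\theta_1)\ge25. \tag{5}$$

*Step 4: the contradiction.* Let $\theta\in[\theta_1,\theta_2]$, so that $\mu(\theta)\le B\sigma/2+25$, and write $\varphi=\varphi_{\theta,\mu(\theta)}$. Choose a zero $b$ of $e_\theta$ with $s(b)\ge1-100/B$. Then $\xi(b)\le100$. For any $w$ with $s=s(w)\in J$,

$$\begin{aligned}\varphi(w)-\varphi(b)&\ge\beta(s)-100-\mu(\theta)\,(s(b)-s)\\ &\ge\tfrac B2(s-\sigma)(1-s)-125-25(1-s)\\ &\ge3000\cdot\tfrac3{64}-125-\tfrac{75}8>0.\end{aligned}$$

Thus no minimizer has $s\in J$, and Lemma 2.3 shows that $\tilde\lambda$ varies by at most $16$ on $[\theta_1,\theta_2]$. Therefore $\mu$ varies there by at most $8+16=24$, contradicting (5). □

**Theorem 2.2.** Let $F$ be a Δ-network function, let $\delta>0$, and let $x\ne y$ satisfy $F(y)-F(x)\le-\delta\, d(x,y)$. Then some $z\in D$ satisfies

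$$0<d(x,z)\le\max\{1,\,48000/\delta\},\qquad F(z)-F(x)\le-\tfrac\delta2\,d(x,z).$$

**Proof.** Put $L=\max\{1,48000/\delta\}$ and $E=\{e:x_e\ne y_e\}$. For $S\subset E$, let $x^S$ agree with $y$ on $S$ and with $x$ elsewhere, and put

$$\psi(S)=F(x^S)-F(x)+\delta|S|/2.$$

If the assertion fails, then $\psi(S)>0$ whenever $0<|S|\le L$. Let $a$ be the least number such that

$$\psi(S)\ge-a\,\frac{|S|^2}{|S|+L}\quad\text{for all }S\subset E.$$

Taking $S=E$ gives $a\ge\delta/2$. Equality holds for some nonempty $T$, and $N=|T|>L$ because $\psi(T)<0$. In particular $N\ge2$. For $S\subset T$ with $|S|=k$ we obtain

$$\psi(S)+\frac{akN}{N+L}\ \ge\ \frac{aLk(N-k)}{(N+L)(k+L)}\ \ge\ \frac{aL}4\cdot\frac kN\Big(1-\frac kN\Big).$$

The left side is a Δ-network function of $N$ binary variables which vanishes at $\emptyset$ and $T$. Since $aL/4\ge6000$, this contradicts Theorem 2.1. □

Results of this type are known for matroid matching. Lee, Sviridenko and Vondrák (Ref. 5) proved that bounded exchanges give nearly optimal unweighted matroid matchings. An approximation scheme for the weighted problem, of degree linear in the inverse accuracy, appears in Ref. 6. We claim no novelty for Theorem 2.2 in that special case.

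## 3. Convexlikeness and Farkas-type theorems.

A map $G:D\to\mathbf R^m$, $m\ge 1$, is called *normalized separable* if each component is separable and changes by at most $1$ when one variable is changed. Write $f=(F,G)$ and $K_0=\mathbf R_+\times\{0\}\subset\mathbf R^{1+m}$, and let $\mathbb B$ denote the unit ball of the maximum norm.

**Definition 3.1.** The *convexlikeness error* $\rho(f)$ is the least $\rho\ge0$ such that

$$\operatorname{conv}f(D)\subset f(D)+K_0+\rho\,\mathbb B.$$

Thus $\rho(f)=0$ exactly when $f(D)+K_0$ is convex, that is, when $f$ is $K_0$-convexlike in the sense of Ref. 1. Since $K_0\subset\mathbf R_+\times C$ for every closed convex cone $C$, a bound on $\rho(f)$ serves for equality and inequality constraints alike.

For separable $F$, the Shapley–Folkman lemma bounds the error independently of $n$. This is the basis of the duality estimates of Aubin and Ekeland (Ref. 7) and their refinements (Refs. 8, 9). A Shapley–Folkman decomposition for an M-convex objective is used in Ref. 10. For interacting costs on an arbitrary graph we use Theorem 2.2 instead. The first result trades accuracy in the objective against accuracy in the constraints.

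**Theorem 3.1.** There is an absolute constant $c_0\ge1$ with the following property. Let $F$ be a Δ-network function and $G:D\to\mathbf R^m$ normalized separable. Let $X,X'$ be independent, identically distributed random points of $D$, and suppose that

$$\mathbf E\,d(X,X')\le N,\qquad 0<\tau\le N,\qquad \tau^2\ge c_0N\log(2m).$$

Then some $z\in D$ satisfies

$$F(z)\le\mathbf EF(X)+\frac{c_0N^2\log(2m)}{\tau^2},\qquad\|G(z)-\mathbf EG(X)\|_\infty\le\tau,\qquad\mathbf E\,d(z,X)\le N+\tau.$$

**Proof.** The map

$$a(z)=\big(\mathbf E\,d(z,X)-\mathbf E\,d(X',X),\ G(z)-\mathbf EG(X)\big)$$

is normalized separable, and $\mathbf Ea(X)=0$. Put $q=2+\log m$ and $Q(v)=\|v\|_q^2$ on $\mathbf R^{1+m}$. Then $\|v\|_\infty^2\le Q(v)\le8\|v\|_\infty^2$ and $\nabla Q(v)^Tv=2Q(v)$. We also use the standard smoothness inequality for $q\ge2$,

$$Q(v+w)\le Q(v)+\nabla Q(v)^Tw+(q-1)Q(w). \tag{6}$$

For $\kappa\ge0$ let $z$ minimize $F+\kappa Q(a)$, and put $A=\|a(z)\|_q$. We claim that, for an absolute constant $c$,

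$$F(z)-\mathbf EF(X)+2\kappa A^2\le c\,(N+A)\big(\kappa q+\sqrt{\kappa q}\big). \tag{7}$$

The left side equals $\Phi(z)-\mathbf E\Phi(X)$ for the Δ-network function $\Phi=F+\kappa\nabla Q(a(z))^Ta$. We may assume that it is positive and write it as $\delta\,\mathbf E\,d(z,X)$. Then some value $y\ne z$ of $X$ satisfies $\Phi(y)-\Phi(z)\le-\delta\,d(z,y)$.

Theorem 2.2, applied to $\Phi$, provides a step from $z$ of length $r$ with $0<r\le\max\{1,48000/\delta\}$. By (6) and the minimality of $z$,

$$0\le-\delta r/2+8\kappa qr^2.$$

Hence $\delta\le16\kappa q\max\{1,48000/\delta\}$, and so $\delta\le c(\kappa q+\sqrt{\kappa q})$. Since $\mathbf E\,d(z,X)\le N+A$, this proves (7).

Call a minimizer *inner* if $A\le\tau$ and *outer* otherwise. For an outer minimizer, $N+A\le2AN/\tau$. As $q\le3\log(2m)$, we can choose $c_0$ so that $\tau^2\ge4cNq$. Then

$$\frac{2cAN}{\tau}\,\kappa q\le\frac{\kappa A^2}2,\qquad \frac{2cAN}\tau\sqrt{\kappa q}\le\frac{\kappa A^2}2+\frac{2c^2N^2q}{\tau^2}.$$

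By (7), the existence of an outer minimizer therefore implies

$$\min_D\big(F+\kappa Q(a)\big)\le\mathbf EF(X)+2c^2N^2q/\tau^2. \tag{8}$$

An outer minimizer has value at least $\min F+\kappa\tau^2$, so for large $\kappa$ all minimizers are inner.

The values of $\kappa$ admitting an inner minimizer and those admitting an outer one form two closed sets covering $[0,\infty)$. If the second set is empty, take a minimizer at $\kappa=0$. Otherwise the two sets meet, and we take an inner minimizer at a common value, where (8) holds. In both cases $A\le\tau$ and $F(z)\le\mathbf EF(X)+2c^2N^2q/\tau^2$. This gives all three conclusions when $c_0$ is large enough. □

To obtain a logarithmic error we combine this result with Bárány's colourful Carathéodory theorem (Ref. 11). It states that if a point of $\mathbf R^k$ lies in the convex hull of each of $k+1$ sets, then it lies in the convex hull of $k+1$ points, one from each set.

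**Theorem 3.2.** There is an absolute constant $c_1$ such that, for every Δ-network function $F$ of $n$ variables and every normalized separable $G:D\to\mathbf R^m$,

$$\rho(f)\le c_1\min\big\{m^3\log(2m)\log(2n),\ \ n^{2/3}\log^{1/3}(2m)\big\}. \tag{9}$$

**Proof.** Every point of $\operatorname{conv}f(D)$ has the form $\mathbf Ef(X)$. For the second bound put $\tau=\sqrt{c_0}\,n^{2/3}\log^{1/3}(2m)$. If $\tau\le n$, then $\log(2m)\le n$, and Theorem 3.1 with $N=n$ gives errors at most $\tau$. If $\tau>n$, a minimizer of $F$ has errors at most $n$.

For the first bound fix $b\in\operatorname{conv}f(D)$, and put

$$p=m+2,\qquad T=16c_0p^2\log(2p^2).$$

Call a set $Y\subset D$ of at most $p$ points *$V$-good* if

$$b\in\operatorname{conv}f(Y)+K_0+V\mathbb B.$$

By Carathéodory's theorem a $0$-good set exists. We show that a $V$-good set $Y$ of diameter $R\ge T$ can be replaced by a $(V+T)$-good set of diameter at most $(1-1/(2p))R$.

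Choose a random point $X$ of $Y$ with $b\in\mathbf Ef(X)+K_0+V\mathbb B$. Two independent copies of $X$ coincide with probability at least $1/p$, so their mean distance is at most $N=(1-1/p)R$. Put $\tau=R/(4p)$.

We construct sets $Y_1,\dots,Y_p$ in turn. Given $Y_1,\dots,Y_{j-1}$, let $W_j$ consist of all $z\in D$ with

$$\mathbf E\,d(z,X)\le N+\tau,\qquad d(z,y)\le\mathbf E\,d(X,y)+\tau\quad\text{for all }y\in Y_1\cup\dots\cup Y_{j-1}. \tag{10}$$

There are fewer than $p^2$ functions $d(\cdot,y)$ here, and they are normalized separable. For $\pi\in\mathbf R^{1+m}$ with $\pi_0\ge0$ and $\|\pi\|_1=1$, the function $\pi^Tf$ is a Δ-network function. Apply Theorem 3.1 with this objective and with the functions $d(\cdot,y)$ as constraints (the zero function if $j=1$). Its hypotheses hold because $R\ge T$. Thus $W_j\ne\emptyset$ and

$$\min_{W_j}\pi^Tf\le\pi^T\mathbf Ef(X)+T.$$

As this holds for every such $\pi$, the separation theorem gives

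$$\mathbf Ef(X)\in\operatorname{conv}f(W_j)+K_0+T\mathbb B.$$

By Carathéodory's theorem, $W_j$ contains a $(V+T)$-good set, which we take as $Y_j$.

The point $b$ now lies in the convex hull of each of the $p$ sets $f(Y_j)+K_0+(V+T)\mathbb B\subset\mathbf R^{p-1}$. Bárány's theorem yields points $y_j\in Y_j$ such that $\{y_1,\dots,y_p\}$ is $(V+T)$-good. For $i<j$, relation (10) gives

$$d(y_j,y_i)\le\mathbf E\,d(X,y_i)+\tau\le N+2\tau=(1-1/(2p))R,$$

as required.

After at most $2p\log n+1$ replacements the diameter is less than $T$. Take the point of the last set at which $F$ is smallest. Its $G$-value is within $T$ of every convex combination of the $G$-values of that set. Hence $\rho(f)\le(2p\log n+2)T$. □

**Example 3.1.** (The second bound in (9) has the right order for $n^2\le m\le2^n$.)

Let $n$ be large, $k=\lfloor n^{2/3}\log^{1/3}m\rfloor$ and $L=\lfloor n/k\rfloor$. Take $k$ disjoint paths $P_i$ of $L$ binary variables each, with cost $|x_e-x_{e'}|$ between consecutive edges. The remaining variables are idle. With independent uniform signs $\varepsilon_{ji}$ put

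$$G_j(x)=\sum_{i=1}^k\varepsilon_{ji}\sum_{e\in P_i}\big(x_e-\tfrac12\big).$$

Averaging $\mathbf 0$ and $\mathbf 1$ shows that $0\in\operatorname{conv}f(D)$.

Fix $z$ with $F(z)\le k/2$. It is constant on at least $k/2$ paths. So $G_j(z)$ is $L/2$ times a sum of at least $k/2$ independent signs, plus an independent symmetric variable. Since $\log m\le2k$, the standard lower estimate for binomial tails gives

$$\Pr\big(G_j(z)\ge cL\sqrt{k\log m}\big)\ge m^{-1/2}$$

for a small absolute constant $c>0$. The probability that this event fails for all $j$ is at most $e^{-\sqrt m}\le e^{-n}$. Hence one choice of signs works for all of the at most $2^n$ points $z$. For that choice,

$$\rho(f)\ge\min\{k/2,\ cL\sqrt{k\log m}\},$$

which is of order $n^{2/3}\log^{1/3}m$.

The Farkas-type theorem needs no interior point of the cone.

**Theorem 3.3.** Let $f$ be as in Theorem 3.2, let $\rho$ be the right side of (9), and let $K=\mathbf R_+\times C$ with $C\subset\mathbf R^m$ a nonempty closed convex cone. If no $x\in D$ satisfies $f(x)\in-K+\rho\,\mathbb B$, then some $y^*$ in the dual cone $K^*$ satisfies $(y^*)^Tf(x)>0$ for all $x\in D$.

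**Proof.** A point of $\operatorname{conv}f(D)\cap(-K)$ would, by Theorem 3.2, give an $x$ with $f(x)\in-K-K_0+\rho\mathbb B=-K+\rho\mathbb B$. So the polytope $\operatorname{conv}f(D)$ misses the closed cone $-K$, and the two can be strictly separated. □

## 4. Applications to optimization problems: a dichotomy for Lagrangian duality.

For a nonempty closed convex cone $C\subset\mathbf R^m$ consider a feasible problem and its dual,

$$v(P)=\min\{F(x)\mid x\in D,\ G(x)\in-C\},\qquad v(D)=\sup_{\lambda\in C^*}\min_{x\in D}\big(F(x)+\lambda^TG(x)\big).$$

We say that $x_0\in D$ has *Slater margin* $\sigma>0$ if $G(x_0)+\sigma\mathbb B\subset-C$. The passage from convexlikeness to duality follows the familiar pattern.

**Theorem 4.1.** Let $\rho=\rho(f)$. Some $z\in D$ satisfies $F(z)\le v(D)+\rho$ and $G(z)\in-C+\rho\mathbb B$. If $x_0$ has Slater margin $\sigma$, then

$$0\le v(P)-v(D)\le\rho\Big(1+\frac{F(x_0)-v(D)}\sigma\Big). \tag{11}$$

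**Proof.** By the minimax theorem on the polytope $\operatorname{conv}f(D)$, this polytope contains a point $b=(v(D),\gamma)$ with $\gamma\in-C$. Definition 3.1 applied to $b$ gives the first assertion.

If $\rho\ge\sigma$, then (11) follows from $v(D)\le v(P)\le F(x_0)$. Otherwise put $t=\rho/\sigma$ and apply Definition 3.1 to $(1-t)b+tf(x_0)$. The resulting point $z$ satisfies

$$G(z)\in(1-t)\gamma+t\,(G(x_0)+\sigma\mathbb B)\subset-C,\qquad F(z)\le(1-t)v(D)+tF(x_0)+\rho.$$

This proves (11). □

Let $\Gamma$ be a finite family of real-valued functions on finite product sets. A *$\Gamma$-problem* has a network objective whose node costs belong to $\Gamma$, and a normalized separable constraint map.

**Theorem 4.2.** For every such family $\Gamma$ one of the following two cases occurs.

1. All members of $\Gamma$ are Δ-convex. Then every $\Gamma$-problem satisfies (9), with a constant depending only on $\Gamma$. In particular, for fixed $m$, uniformly bounded edge costs and a Slater margin at least a fixed positive multiple of $n$,
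$$v(P)-v(D)=O(\log(2n)).$$

2. Some member of $\Gamma$ is not Δ-convex. Then there are $c>0$ and arbitrarily large $\Gamma$-problems with one inequality constraint, uniformly bounded edge costs and Slater margin $cn$, for which
$$v(P)-v(D)\ge cn\qquad\text{and}\qquad\rho(f)\ge cn.$$

**Proof.** In the first case, dividing $F$ by a constant depending on $\Gamma$ makes it a Δ-network function, so Theorem 3.2 applies. With bounded edge costs we have $F(x_0)-v(D)\le\max F-\min F=O(n)$, and (11) gives the estimate of the gap.

In the second case there are $h\in\Gamma$, of $k\ge3$ arguments, and a separable $\ell$ such that $h+\ell$ vanishes at two points $a,b$ and is at least some $\gamma>0$ elsewhere. We may number the arguments so that $a_i\ne b_i$ for $i=1,2,3$.

There are $\alpha>0$ and arbitrarily large cubic bipartite graphs in which at least $\alpha\min\{|U|,|U^c|\}$ edges leave every node set $U$ (see, for example, Ref. 12). Take one with $N$ nodes on each side. Partition its edges into three perfect matchings, coloured $1,2,3$, and add perfect matchings coloured $4,\dots,k$. Then $n=kN$. Place $h+\ell$ at every node, with the edge of colour $i$ as its $i$th argument, and let $F_0$ be the sum. The terms coming from $\ell$ are bounded edge costs.

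Let $u(x)$ count the edges of colour $1$ with value $b_1$, and suppose that $u(x)\le N/2$. Let $U_a$ and $U_b$ be the sets of nodes whose arguments equal $a$ and $b$, and let $U_0$ be the set of remaining nodes. The edges of colour $1$ show that

$$|U_a^c|\ge2u,\qquad|U_a|+|U_0|\ge2(N-u)\ge2u.$$

No edge of the cubic graph joins $U_a$ to $U_b$, and therefore $3|U_0|\ge\alpha(2u-|U_0|)$. With $\eta=\alpha\gamma/(3+\alpha)$ it follows that

$$F_0(x)\ge\gamma|U_0|\ge2\eta\,u(x).$$

Take $F=F_0-\eta u$, $G=u-N/2$ and $C=\mathbf R_+$. Every feasible point has $F\ge0$. The assignment giving every node the arguments $a$ has $f=(0,-N/2)$, so $v(P)=0$ and the Slater margin is $N/2$. The assignment giving every node the arguments $b$ has $f=(-\eta N,N/2)$.

Averaging the Lagrangian over these two assignments yields $v(D)\le-\eta N/2$. The gap is thus proportional to $n$. The factor multiplying $\rho$ in (11) is bounded, so $\rho(f)$ is also at least a fixed positive multiple of $n$. □

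Hard constraints are covered when their violations are cheap to repair. Let the ground set of a matroid be partitioned into $n$ pairs. A *matroid matching* is a set of pairs whose union is independent. Matchings in graphs and common independent sets of two matroids are special cases.

**Corollary 4.1.** Let $G:\{0,1\}^n\to\mathbf R^m$ be linear with coefficients in $[-1,1]$, and let $\rho$ be the right side of (9). For every convex combination $\bar x$ of matroid matchings there is a matroid matching $x$ with $\|G(x)-G(\bar x)\|_\infty\le2\rho$.

**Proof.** Use one node, with a loop for each pair and the nullity as its cost. By Example 2.1 this gives a Δ-network function, and it vanishes on matroid matchings. Theorem 3.2 provides a set $z$ of pairs with nullity at most $\rho$ and $\|G(z)-G(\bar x)\|_\infty\le\rho$. Deleting at most $\rho$ pairs makes it a matroid matching. □

The closest earlier rounding results known to us concern the two special cases. They are the patching methods for one budget (Ref. 13) and for graph matchings with two budgets (Ref. 14), and the randomized rounding for several budgets of Chekuri, Vondrák and Zenklusen (Ref. 15). Those methods use the exchange structure of graph matchings or matroid intersection. Corollary 4.1 holds for every matroid matching problem, with a logarithmic error for any fixed number of constraints.

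## 5. Conclusions.

We classified the finite families of real-valued local costs on finite sets for which all network problems with normalized separable constraints are convexlike up to an error $o(n)$, the number of constraints being fixed. They are exactly the families of Δ-convex functions. For these families the error is $O(\log n)$, and it remains $o(n)$ for any number $m$ of constraints with $\log m=o(n)$.

The bound for many constraints has the optimal order in the range of Example 3.1. We do not claim optimality of the bound $m^3\log(2m)\log(2n)$. In particular, we do not know whether the error can be bounded in terms of $m$ alone, as it can for separable problems.
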